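# OPTIMAL SENSITIVITY OF BARGAINING WITH ABSENT PLAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a continual learner selects updates by Nash bargaining, past tasks take part through inexact gradients and curvatures. The existing bound on the resulting update error requires the oracle update to be feasible for the proxy problem, and it grows with the inverse square of the bargaining slack. We remove the feasibility condition and reduce the slack dependence to the optimal first power. We then show that the slack disappears from the bound when every player has a curvature floor. With $n$ equally weighted players and unit floors, the Nash update is globally Lipschitz in the gradients, with best constant $\frac12\sqrt n+O(1)$. Finally, we determine how stable any efficient and individually rational rule can be. At error level $\varepsilon$ and update size $R$, the smallest possible worst-case deviation has order $\varepsilon\sqrt{\min\{\log n,R/\varepsilon\}}$, and a power-mean bargain attains it. The same argument yields a common descent direction for multi-task optimization with the optimal global Lipschitz constant $\Theta(\sqrt{\log n})$.

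## 1 INTRODUCTION

Anonymous (2027) models continual learning as a bargain between a live task and absent past tasks, with quadratic utilities and forgetting budgets. The central result of that paper (Theorem 2 and Corollary 1) bounds the distance between the update $\hat\Delta$ computed from proxies and the update $\Delta^\star$ computed from exact derivatives. Two features limit this guarantee:

- **Cross-Feasibility:** The bound evaluates the proxy objective at $\Delta^\star$. It gives no information once a proxy error uses up one player's slack at that point. Errors of order $1/n$ can do this even when all curvatures equal the identity (Appendix C.2).
- **Divergence at Small Slack:** The explicit bound divides by a product of two minimum slacks. This suggests that tight budgets make the update fragile, but no lower bound shows when the effect is real.

We resolve both issues by comparing the optimality conditions of the two problems, each at its own solution. Under the original curvature hypothesis, this gives a bound that contains the original theorem and needs no cross-feasibility (Theorem 1). Under a curvature floor for each player, it gives a bound independent of slacks, budgets, gradient norms and dimension (Theorem 2). The remaining dependence on $n$ is sharp for Nash bargaining (Theorem 3). Changing the objective lowers it from $\sqrt n$ to $\sqrt{\log n}$, and no efficient, individually rational rule does better (Theorem 4).

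## 2 Related Work

**Bargaining and fair gradient aggregation.** Navon et al. (2022) brought the solution of Nash (1950) to multi-task learning, and Shamsian et al. (2023) added unequal weights. Zhao (2026) bounds the change in the first-order Nash weights under a perturbation of the Gram matrix, with a constant that grows with those weights. Our model and the decomposition of forgetting are due to Anonymous (2027), the closest earlier work. The power objectives we use are the fairness criteria of Mo & Walrand (2000), which Ban & Ji (2024) applied to linear task utilities.

**Continuity of common descent directions.** The multiobjective steepest descent (MGDA) direction (Fliege & Svaiter, 2000) is Hölder continuous with optimal exponent $1/2$ (Svaiter, 2018). Huang & Chen (2026) show that this exponent is also sharp with respect to the gradient matrix. They obtain a Lipschitz bound when the gradients are bounded and quantitatively affinely independent. Regularizing the weights also gives Lipschitz continuity, at the cost of a bias (Fernando et al., 2023). Our direction is Lipschitz on all inputs and descends on every task whenever that is possible.

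**Stable selections.** Adding two optimality inequalities is a standard device in perturbation analysis (Bonnans & Shapiro, 2000). The Steiner point selects from convex bodies in $\mathbb R^p$ with Lipschitz constant of optimal order $\sqrt p$ (Przesławski & Yost, 1989). Logarithmic trade-offs between accuracy and smoothness are known for soft-max functions (Epasto et al., 2020). Our lower bound for general rules borrows the comparison of edges and diagonals of a cube from Enflo (1969).

## 3 Bargaining with Inexact Players

### 3.1 A Two-Task Example

Let $\Delta$ be a scalar, and give the live task the surplus $s_0(\Delta)=\Delta-\Delta^2/2$. An absent task has budget $\tau$, no curvature, true gradient $-r$, proxy gradient $0$ and uncertainty penalty $r|\Delta|$, where $0<2r\le\tau\le1/2$. For $\Delta>0$, its oracle surplus is $\tau$ and its proxy surplus is $\tau-r\Delta$.

With equal weights, the oracle Nash update is $\Delta^\star=1$, and its minimum slack is $\mu=\tau$. The proxy update solves
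$$1-\hat\Delta=\frac{r\,s_0(\hat\Delta)}{\tau-r\hat\Delta}.$$
The right side is positive, so $\hat\Delta<1$, and the right side is therefore at most $r/\tau\le1/2$. Hence $s_0(\hat\Delta)\ge3/8$, and
$$\frac{3r}{8\mu}\le|\hat\Delta-\Delta^\star|\le\frac r\mu.\tag{1}$$
Small slack can thus amplify the error of a player without curvature. If the absent task also had unit curvature, Theorem 2 would bound the deviation by $5r$ for every budget.

### 3.2 Players and Surpluses

Players $i=0,\dots,n-1$ have weights $\alpha_i>0$ summing to one. A *model* is a list of surplus functions on $\mathbb R^p$,
$$\hat s_i(\Delta)=\tau_i-\langle\hat g_i,\Delta\rangle-\tfrac12\Delta^\top\hat A_i\Delta-r_i\|\Delta\|,\tag{2}$$
with $\tau_0=0$, $\tau_i,r_i\ge0$ and $\hat A_i\succeq0$. We always assume that $\gamma=\lambda_{\min}(\sum_i\hat A_i)>0$ and that $\hat{\mathcal S}=\{\Delta:\hat s_i(\Delta)>0\text{ for all }i\}$ is nonempty.

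A model is *regular* if $r_0=0$, $\hat g_0\ne0$ and $\tau_i>0$ for $i\ge1$. In that case small positive multiples of $-\hat g_0$ are feasible. The robust surpluses of Anonymous (2027) form a regular model with $\hat A_i=\hat H_i+\zeta_iI$, where $\hat H_i\succeq0$ and $\zeta_i\ge0$.

### 3.3 The Bargaining Programs

**Definition 1** ($\beta$-bargain). Fix $\beta\ge1$ and scales $\kappa_i>0$. Let $\psi_1(t)=\log t$, and let $\psi_\beta(t)=t^{1-\beta}/(1-\beta)$ for $\beta>1$. The update $\hat\Delta$ maximizes
$$\hat\varphi(\Delta)=\sum_i\alpha_i\,\psi_\beta\big(\hat s_i(\Delta)/\kappa_i\big)\quad\text{over }\hat{\mathcal S}.\tag{3}$$

The case $\beta=1$ is the Nash bargain, for which the scales are irrelevant. The maximizer exists and is the only stationary point (Appendix A).

**Definition 2** (Reference solution). Let $s_0,\dots,s_{n-1}$ be arbitrary functions. A *reference solution* is a point $\Delta^\star\ne0$ at which all $s_i$ are positive and differentiable and $\sum_i\alpha_i\psi_\beta(s_i/\kappa_i)$ has zero gradient. We write $D=\|\Delta^\star\|$.

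The main example is the *quadratic oracle* $s_i^R$. It is (2) with $\hat g_i$ replaced by $g_i=\nabla L_i(\theta)$ and $\hat A_i$ replaced by $A_i=\nabla^2L_i(\theta)+\zeta_iI$, where $L_i$ is the loss of task $i$. Every maximizer of the oracle objective is a reference solution.

**Assumption 1** (Proxy errors). For every $i$, $\|\hat g_i-g_i\|\le r_i$ and $\|\hat A_i-A_i\|_2\le\zeta_i$.

Under this assumption, subtracting the two surpluses gives
$$\|\nabla\hat s_i(\Delta^\star)-\nabla s_i^R(\Delta^\star)\|\le r_i+\zeta_iD,\qquad|\hat s_i(\Delta^\star)-s_i^R(\Delta^\star)|\le(r_i+\zeta_iD)D.\tag{4}$$

## 4 Global Sensitivity of the Update

### 4.1 Removing Cross-Feasibility

Let $U_{\max}$ bound all proxy surpluses on $\hat{\mathcal S}$, and put $\hat m=\alpha_{\min}\gamma/U_{\max}$. For the Nash bargain, Theorem 2 of Anonymous (2027) states that an oracle maximizer lying in $\hat{\mathcal S}$ satisfies
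$$\|\hat\Delta-\Delta^\star\|\le\|\nabla\hat\varphi(\Delta^\star)\|/\hat m.\tag{5}$$

**Theorem 1** (Sensitivity without cross-feasibility). *Let $\beta=1$, $\Delta^\star\neq0$ and $t_i=\hat s_i(\hat\Delta)$. For any numbers $\sigma_i>0$, set*
$$m=\lambda_{\min}\Big(\sum_i\frac{\alpha_i}2\Big(\frac1{\sigma_i}+\frac1{t_i}\Big)\hat A_i\Big),\quad B=\Big\|\sum_i\frac{\alpha_i}{\sigma_i}\nabla\hat s_i(\Delta^\star)\Big\|,\quad Q=\sum_i\frac{\alpha_i(\hat s_i(\Delta^\star)-\sigma_i)^2}{4\sigma_it_i}.$$
*Then $\|\hat\Delta-\Delta^\star\|\le B/m+\sqrt{Q/m}$. In particular:*

1. *If $\Delta^\star\in\hat{\mathcal S}$, the choice $\sigma_i=\hat s_i(\Delta^\star)$ gives (5).*
2. *Let Assumption 1 hold and let $\Delta^\star$ be any reference solution of the quadratic oracle. With $\mu=\min_is_i^R(\Delta^\star)$, $\tilde\mu=\min_it_i$ and $E^2=\sum_i\alpha_i(r_i+\zeta_iD)^2$,*
$$\|\hat\Delta-\Delta^\star\|\le E\Big(\frac2{\hat m\mu}+\frac D{\sqrt{2\hat m\mu\tilde\mu}}\Big).\tag{6}$$
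*If also $\Delta^\star\in\hat{\mathcal S}$, then $\tilde\mu$ may be replaced by $\mu/4$.*

Both slacks in (6) are automatically positive. Under the original hypotheses the bound is proportional to $1/\mu$. This power is optimal by (1), where one can take $\hat m=D=1$.

### 4.2 Removing the Slack

The example also shows that $\gamma>0$ cannot give a slack-free bound: with $\tau=2r\to0$, the error vanishes and the deviation stays above $3/16$. We therefore ask for curvature from each player.

**Assumption 2** (Individual floors). The scales satisfy $\hat A_i\succeq\kappa_iI$ for every $i$.

This holds with $\kappa_i=\lambda_{\min}(\hat H_i)+\zeta_i$ whenever all $\zeta_i>0$, as in Assumption 2 and the real-stream experiments of Anonymous (2027).

**Theorem 2** (Slack-free sensitivity). *Let $\beta\ge1$, let Assumption 2 hold, and let $\Delta^\star$ be a reference solution for arbitrary functions $s_i$. Suppose that for all $i$,*
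$$\|\nabla\hat s_i(\Delta^\star)-\nabla s_i(\Delta^\star)\|\le\kappa_i\varepsilon,\qquad|\hat s_i(\Delta^\star)-s_i(\Delta^\star)|\le\kappa_i\varepsilon D.\tag{7}$$
*Then, with $K=\frac\beta2\alpha_{\min}^{-1/\beta}$,*
$$\|\hat\Delta-\Delta^\star\|\le\mathcal B(\varepsilon):=\min\Big\{\big(2+\sqrt{8+K}\big)\varepsilon,\ \ \varepsilon+\sqrt{\varepsilon^2+2\varepsilon D}\Big\}.\tag{8}$$
*For the quadratic oracle under Assumption 1, one may take $\varepsilon=\max_i(r_i+\zeta_iD)/\kappa_i$.*

With equal weights, $K=n/2$ for the Nash bargain, while $K=\log_2n$ for $\beta=\log_2n$.

**Remark 1** (Why the slack cancels). Two models with the same budgets agree at the origin, so their surpluses differ by an amount proportional to the step length. At a bargaining solution, every slack is at least a fixed multiple of the squared step length (Lemma 2). The deviation is governed by squared surplus error divided by slack, and the step length cancels in this ratio.

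## 5 From Update Error to Forgetting

Theorem 2 does not require the reference to be quadratic or concave. It therefore also compares the computed update with a bargain over the true losses, without uncertainty penalties. Write $F_i=L_i(\theta+\hat\Delta)-L_i(\theta)$.

**Corollary 1** (One-step forgetting). *Let Assumptions 1 and 2 hold. Let each $\nabla^2L_i$ be $\rho_i$-Lipschitz on a convex set containing $\theta$, $\theta+\hat\Delta$ and $\theta+\Delta^\star$.*

1. *For the quadratic oracle, let $\varepsilon=\max_j(r_j+\zeta_jD)/\kappa_j$, and let $V_i$ be the maximum of $\|g_i+\nabla^2L_i(\theta)\Delta\|$ on the segment $[\Delta^\star,\hat\Delta]$. Then*
$$F_i\le\tau_i-s_i^R(\Delta^\star)+V_i\,\mathcal B(\varepsilon)+\tfrac{\rho_i}6\|\hat\Delta\|^3.$$
2. *Let $\Delta^\star$ be a reference solution for $s_i(\Delta)=\tau_i+L_i(\theta)-L_i(\theta+\Delta)$. Let $\varepsilon=\max_j(2r_j+2\zeta_jD+\frac12\rho_jD^2)/\kappa_j$, and let $G_i$ be the maximum of $\|\nabla L_i(\theta+\Delta)\|$ on $[\Delta^\star,\hat\Delta]$. Then*
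$$\|\hat\Delta-\Delta^\star\|\le\mathcal B(\varepsilon),\qquad F_i\le\tau_i-s_i(\Delta^\star)+G_i\,\mathcal B(\varepsilon).$$

## 6 Optimality of the Bounds

In this section $n\ge3$, the weights are equal and $\kappa_i=1$. A *pair* consists of a quadratic oracle $M$ and a proxy $\hat M$, both regular, that satisfy Assumptions 1 and 2. All lower bounds use only pairs with $A_i=\hat A_i=I$ and $\zeta_i=0$.

### 6.1 The Lipschitz Constant of the Nash Update

Let $\mathrm{Lip}_n$ be the least constant for which the Nash updates satisfy $\|\hat\Delta-\Delta^\star\|\le\mathrm{Lip}_n\max_i\|\hat g_i-g_i\|$ on all pairs with $A_i=\hat A_i$.

**Theorem 3** (Sharp constant). *For every $p\ge2$,*
$$\frac{\sqrt n}2-\frac1{2\sqrt n}\ \le\ \mathrm{Lip}_n\ \le\ \frac{\sqrt n}2+4.$$

### 6.2 The Most Stable Bargaining Rule

A *rule* $\Phi$ assigns an update to every regular model. It is *admissible* if its update always has two properties:

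- *Individual rationality:* every surplus is nonnegative.
- *Weak Pareto efficiency:* no other update raises every surplus strictly.

Every $\beta$-bargain is admissible. Define $\Omega_\Phi(\varepsilon,R)$ as the supremum of $\|\Phi(\hat M)-\Phi(M)\|$ over pairs with $\|\Phi(M)\|\le R$ and $\max_i(r_i+\zeta_iR)\le\varepsilon$.

**Theorem 4** (Minimax sensitivity). *Let $p\ge1+\log_2n$ and $0<\varepsilon\le R/8$.*

1. *The Nash rule satisfies*
$$\tfrac15\,\varepsilon\sqrt{\min\{n,R/\varepsilon\}}\le\Omega_{\rm Nash}(\varepsilon,R)\le3\,\varepsilon\sqrt{\min\{n,R/\varepsilon\}}.$$
2. *Over all admissible rules,*
$$\tfrac1{15}\,\varepsilon\sqrt{\min\{\log_2n,R/\varepsilon\}}\le\inf_\Phi\Omega_\Phi(\varepsilon,R)\le5\,\varepsilon\sqrt{\min\{\log_2n,R/\varepsilon\}}.$$
*The $\beta$-bargain with $\beta=\log_2n$ satisfies this upper bound for all $\varepsilon$ and $R$ simultaneously.*

### 6.3 Common Descent Directions

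A *descent selection* maps each $g=(g_0,\dots,g_{n-1})$ to a point $d(g)\in-\operatorname{conv}\{g_i\}$ with $\langle g_i,d(g)\rangle\le-\frac12\|d(g)\|^2$ for all $i$. Such a selection vanishes exactly when $0\in\operatorname{conv}\{g_i\}$. The MGDA direction is one example, and it is not Lipschitz.

**Corollary 2** (Optimal Lipschitz descent). *There is a descent selection such that, for all $g$ and $g'$,*
$$\|d(g)-d(g')\|\le\big(2+\sqrt{8+\log_2n}\big)\max_i\|g_i-g_i'\|.$$
*If $p\ge1+\log_2n$, no descent selection has a constant below $\frac14\sqrt{\lfloor\log_2(n-1)\rfloor}$.*

## 7 Discussion and Conclusion

Small slack can amplify proxy errors without limit when some player lacks curvature, and the amplification is then of first order in the inverse slack. With individual curvature floors and equal weights, the worst case is set by the number of players. Nash bargaining pays a factor $\sqrt n$, whereas efficiency and individual rationality force only $\sqrt{\log n}$.

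**Limitations and Future Work.** The bounds are informative when the errors are small relative to the floors. If some $\hat H_i$ is singular, the worst-case estimate (4) gives $\varepsilon\ge D$, and Theorem 2 should be applied with the realized errors in (7). The large Hessian errors that Anonymous (2027) measured in deep networks remain a practical obstacle, and we report no experiments. For $\beta>1$ the update depends on the chosen scales. We have not determined the sharp Nash constant for unequal weights, or the minimax rate when $p$ is much smaller than $\log n$.

## A Notation and Bargaining Geometry

The set $\hat{\mathcal S}$ is open and convex. It is bounded because $\gamma>0$ forces $\sum_i\hat s_i\to-\infty$ at infinity. It excludes the origin because $\tau_0=0$, so $\hat\varphi$ is smooth on it. The objective tends to $-\infty$ at the boundary. Its Hessian is bounded above by $-\sum_iw_i\hat A_i\prec0$, where $w_i=\alpha_i\psi_\beta'(\hat s_i/\kappa_i)/\kappa_i>0$. Hence (3) has exactly one stationary point, which is its maximizer.

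We write $x=\Delta^\star$, $y=\hat\Delta$, $h=y-x$, $\delta=\|h\|$ and $t_i=\hat s_i(y)$. Expanding the quadratic part of (2) and using convexity of the norm gives, for $u\ne0$ and any $v$,
$$\hat s_i(v)\le\hat s_i(u)+\langle\nabla\hat s_i(u),v-u\rangle-\tfrac12(v-u)^\top\hat A_i(v-u).\tag{9}$$

**Lemma 1** (Two-point inequality). *If $\lambda_i,\nu_i\ge0$ and $\sum_i\nu_i\nabla\hat s_i(y)=0$, then*
$$\frac12\sum_i(\lambda_i+\nu_i)h^\top\hat A_ih\le\Big\langle\sum_i\lambda_i\nabla\hat s_i(x),h\Big\rangle+\sum_i(\lambda_i-\nu_i)\big(\hat s_i(x)-t_i\big).$$

*Proof.* Multiply (9) at $(u,v)=(x,y)$ by $\lambda_i$, and (9) at $(u,v)=(y,x)$ by $\nu_i$. Add the two and sum over $i$. □

## B Proofs of the Sensitivity and Forgetting Bounds

### B.1 Proof of Theorem 1

*Proof.* Apply Lemma 1 with $\lambda_i=\alpha_i/\sigma_i$ and $\nu_i=\alpha_i/t_i$. Since $ab\le(a+b)^2/4$ for all real $a,b$,
$$(\lambda_i-\nu_i)(\hat s_i(x)-t_i)=\frac{\alpha_i(t_i-\sigma_i)(\hat s_i(x)-t_i)}{\sigma_it_i}\le\frac{\alpha_i(\hat s_i(x)-\sigma_i)^2}{4\sigma_it_i}.\tag{10}$$
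Thus $m\delta^2\le B\delta+Q$, which implies $\delta\le B/m+\sqrt{Q/m}$.

In part 1, $Q=0$ and $B=\|\nabla\hat\varphi(x)\|$. Also $m\ge\hat m$, since $\sigma_i,t_i\le U_{\max}$.

In part 2, take $\sigma_i=s_i^R(x)$. Then $m\ge\hat m/2$ because $t_i\le U_{\max}$. Oracle stationarity and (4) give
$$B\le\frac1\mu\sum_i\alpha_i(r_i+\zeta_iD)\le\frac E\mu,\qquad Q\le\frac{D^2E^2}{4\mu\tilde\mu}.$$
This proves (6).

If $x\in\hat{\mathcal S}$, put $u_i=\hat s_i(x)/\sigma_i>0$. By the arithmetic–geometric mean inequality, the left side of (10) is
$$\alpha_i\Big(u_i+1-\frac{t_i}{\sigma_i}-\frac{\hat s_i(x)}{t_i}\Big)\le\alpha_i(\sqrt{u_i}-1)^2\le\alpha_i(u_i-1)^2.$$
So $Q$ may be replaced by $D^2E^2/\mu^2$, which proves the last assertion. □

### B.2 Proof of Theorem 2

Dividing $\hat s_i$ and $s_i$ by $\kappa_i$ preserves the form (2), so we may assume $\kappa_i=1$ and $\hat A_i\succeq I$. Put
$$\sigma_i=s_i(x),\qquad\lambda_i=\alpha_i\sigma_i^{-\beta},\qquad\nu_i=\alpha_it_i^{-\beta}.$$
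The stationarity conditions are $\sum_i\lambda_i\nabla s_i(x)=0$ and $\sum_i\nu_i\nabla\hat s_i(y)=0$.

**Lemma 2** (Slack dominates the squared step). *For every $i$,*
$$\sigma_i\ge\tfrac12\alpha_i^{1/\beta}D(D-4\varepsilon),\qquad t_i\ge\tfrac12\alpha_i^{1/\beta}\|y\|^2.$$

*Proof.* By (9) at $(u,v)=(x,0)$ and by (7),
$$0\le\hat s_j(0)\le\sigma_j-\langle\nabla s_j(x),x\rangle+2\varepsilon D-\tfrac12D^2.$$
Multiply by $\lambda_j$ and sum, so that the gradient terms cancel. With $\Lambda=\sum_j\lambda_j$, Jensen's inequality gives
$$\tfrac12D(D-4\varepsilon)\Lambda\le\sum_j\alpha_j\big(\sigma_j^{-\beta}\big)^{1-1/\beta}\le\Lambda^{1-1/\beta}.$$
The first claim follows from $\Lambda^{-1/\beta}\le\lambda_i^{-1/\beta}=\alpha_i^{-1/\beta}\sigma_i$. The second claim is the first one applied with $s_j=\hat s_j$, $x=y$ and $\varepsilon=0$. □

*Proof of Theorem 2.* We first reduce to a single player, and then estimate that player's term in two ways.

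Stationarity and (7) give $\langle\sum_i\lambda_i\nabla\hat s_i(x),h\rangle\le\sum_i\lambda_i\varepsilon\delta$. By Lemma 1, at least one index $i$ therefore satisfies
$$\tfrac12(\lambda_i+\nu_i)\delta^2\le\lambda_i\varepsilon\delta+(\lambda_i-\nu_i)(\hat s_i(x)-t_i).$$
Fix this index and divide by $(\lambda_i+\nu_i)/2$. This gives
$$P:=\delta^2-2\varepsilon\delta\le2T\big(\hat s_i(x)-t_i\big),\qquad T=\frac{t_i^\beta-\sigma_i^\beta}{t_i^\beta+\sigma_i^\beta}.\tag{11}$$
Since $|T|\le1$ and $T(t_i-\sigma_i)\ge0$,
$$P\le2T(\hat s_i(x)-\sigma_i)\le2\varepsilon D.\tag{12}$$
Solving for $\delta$ proves the second bound in (8).

For the first bound we may assume $P>0$, since otherwise $\delta\le2\varepsilon$. With $z=\frac12\log(t_i/\sigma_i)$, we have $T=\tanh(\beta z)$ and $(t_i-\sigma_i)/(t_i+\sigma_i)=\tanh z$. Concavity of $\tanh$ on $[0,\infty)$ gives $|\tanh\beta z|\le\beta|\tanh z|$. Hence $T=c(t_i-\sigma_i)$ for some $0\le c\le\beta/(t_i+\sigma_i)$. Applying $ab\le(a+b)^2/4$ in (11) gives $P\le\frac c2(\hat s_i(x)-\sigma_i)^2$, so
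$$P\,(t_i+\sigma_i)\le\tfrac\beta2\varepsilon^2D^2.$$
Lemma 2 and $\|y\|^2=\|x+h\|^2\ge D^2-2D\delta$ give
$$t_i+\sigma_i\ge\alpha_i^{1/\beta}D(D-2\varepsilon-\delta).$$
Combine these two inequalities, divide by $\alpha_i^{1/\beta}D^2$, and use (12):
$$P\le K\varepsilon^2+\frac PD(2\varepsilon+\delta)\le K\varepsilon^2+4\varepsilon^2+2\varepsilon\delta.$$
This rearranges to $(\delta-2\varepsilon)^2\le(8+K)\varepsilon^2$. The statement about the quadratic oracle follows from (4). □

### B.3 Proof of Corollary 1

*Proof.* Let $q_i(\Delta)=\langle g_i,\Delta\rangle+\frac12\Delta^\top\nabla^2L_i(\theta)\Delta$ and $W_i(\Delta)=L_i(\theta+\Delta)-L_i(\theta)-q_i(\Delta)$. For $\Delta\in\{x,y\}$, Taylor's theorem gives $|W_i(\Delta)|\le\rho_i\|\Delta\|^3/6$ and $\|\nabla W_i(\Delta)\|\le\rho_i\|\Delta\|^2/2$.

Part 1 follows the decomposition of Anonymous (2027). We have $F_i=q_i(y)+W_i(y)$, $q_i(y)\le q_i(x)+V_i\delta$ and $q_i(x)\le\tau_i-s_i^R(x)$. Theorem 2 bounds $\delta$.

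In part 2,
$$\hat s_i-s_i=(\hat s_i-s_i^R)-r_i\|\Delta\|-\tfrac{\zeta_i}2\|\Delta\|^2+W_i.$$
The estimates (4) hold at any nonzero point, so (7) holds with the stated $\varepsilon$. Theorem 2 bounds $\delta$. Finally,
$$F_i=\tau_i-s_i(x)+L_i(\theta+y)-L_i(\theta+x)\le\tau_i-s_i(x)+G_i\delta.\qquad\square$$

## C Proofs of the Optimality Results

### C.1 The Upper Bound in Theorem 3

**Lemma 3.** *Let $q$ be a probability vector, let $|\pi_i|\le q_i$, and put $S=\sum_i|\pi_i|$. There is a real $c$ with $c^2\le2S$ and $\sum_i(\pi_i-cq_i)^2\le S/2$.*

*Proof.* If all $|\pi_i|\le1/2$, take $c=0$. Otherwise, after changing the sign of $\pi$ if necessary, $a=\pi_j>1/2$ for some $j$. Put $b=S-a$, $u=q_j$ and $v=1-u$, so that $a\le u$ and $b\le v<1/2$.

Take $c=(au-bv)/(u^2+v^2)$. Then $c\in[0,1]$, so $c^2\le2S$. Moreover,
$$\sum_i(\pi_i-cq_i)^2\le(a-cu)^2+(b+cv)^2=\frac{(av+bu)^2}{u^2+v^2}\le\frac{S(av^2+bu^2)}{u^2+v^2}\le\frac{Suv}{u^2+v^2}\le\frac S2.$$
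Here we used Cauchy–Schwarz and $av^2+bu^2\le uv^2+vu^2=uv$. □

*Proof of the upper bound.* Let $e_i=\hat g_i-g_i$ and $\varepsilon=\max_i\|e_i\|$, which we may assume is positive. For $\xi\in[0,1]$, consider the model with gradients $g_i+\xi e_i$. It is regular because $e_0=0$. Its Nash update $x=x(\xi)$ is continuously differentiable by Appendix A and the implicit function theorem. It suffices to show that $\|\dot x\|\le(\sqrt n/2+4)\varepsilon$.

Let $\sigma_i$ and $a_i$ be the value and gradient of the $i$th surplus at $x$. Put $D=\|x\|$ and
$$\lambda_i=\frac1{n\sigma_i},\quad z_i=\frac{\dot\sigma_i}{\sigma_i},\quad\Lambda=\sum_i\lambda_i,\quad J=\sum_i\lambda_iA_i\succeq\Lambda I,\quad W=\sqrt{\dot x^\top J\dot x}.$$
Then $\dot\lambda_i=-\lambda_iz_i$ and $\langle a_i,\dot x\rangle=\sigma_iz_i+\langle e_i,x\rangle$. The Hessian of the $i$th surplus is at most $-A_i$, so $\langle\dot a_i,\dot x\rangle\le-\dot x^\top A_i\dot x-\langle e_i,\dot x\rangle$. Differentiate $\sum_i\lambda_ia_i=0$, take the inner product with $\dot x$, and use $\|\dot x\|\le W/\sqrt\Lambda$:
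$$W^2\le\varepsilon\sqrt\Lambda\,W-\sum_i\lambda_i\langle e_i,x\rangle z_i-\frac1n\sum_iz_i^2.\tag{13}$$

By (2), $\sigma_i-\langle a_i,x\rangle=\tau_i+\frac12x^\top A_ix$. Hence the numbers $q_i=\lambda_i(\tau_i+\frac12x^\top A_ix)$ sum to one for every $\xi$. This implies $x^\top Jx\le2$. Differentiating $\sum_iq_i=1$ gives
$$\Big|\sum_iq_iz_i\Big|=|x^\top J\dot x|\le\sqrt2\,W.$$

Set $\pi_i=-D\lambda_i\langle e_i,x\rangle/(2\varepsilon)$. Then $|\pi_i|\le\lambda_iD^2/2\le q_i$, so $S\le\Lambda D^2/2$. With $c$ from Lemma 3, the last two terms of (13) equal
$$\sum_i\Big[\frac{2\varepsilon}D(\pi_i-cq_i)z_i-\frac{z_i^2}n\Big]+\frac{2\varepsilon c}D\sum_iq_iz_i.$$
Maximizing over each $z_i$ bounds the first sum by $n\varepsilon^2S/(2D^2)\le n\varepsilon^2\Lambda/4$. Since $|c|\le D\sqrt\Lambda$, the second term is at most $2\sqrt2\,\varepsilon\sqrt\Lambda\,W$.

Thus $u=W/(\varepsilon\sqrt\Lambda)$ satisfies $u^2\le(1+2\sqrt2)u+n/4$, and so $u\le4+\sqrt n/2$. Since $\|\dot x\|\le\varepsilon u$, the bound follows. □

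### C.2 A Planar Family and the Lower Bound in Theorem 3

**Lemma 4** (Mirror pair). *Let $n\ge3$, $p\ge2$, $\ell=n-1$ and $\varepsilon>0$. Suppose $b,\eta\in(0,1)$ satisfy*
$$\frac2{\sqrt{1-b^2}}\Big[\frac\eta{\ell(1-\eta^2)}+\frac{b^2}\eta\Big(\frac n\ell+\varepsilon\Big)\Big]\le\varepsilon.\tag{14}$$
*Then there is a pair with $A_i=\hat A_i=I$, $\zeta_i=0$ and $r_i\le\varepsilon$ whose Nash updates are unit vectors at distance $2b$.*

*Proof.* We work in the first two coordinates. Let $a=\sqrt{1-b^2}$ and $x=(a,b)$. Give every absent player the budget $1/(2n)$. Set $r_1=r_2=\varepsilon$ and all other $r_i=0$. Define
$$\sigma_1=\frac1{\ell(1+\eta)},\qquad\sigma_2=\frac1{\ell(1-\eta)}.$$

For $j\notin\{1,2\}$, take $g_j=-(G,0)$ with $G>1/(2a)$. The surplus of such a player at $x$ is $\sigma_j=\tau_j+Ga-\frac12>0$. Choose $G$ so that
$$\sum_i\frac{\tau_i+1/2}{\sigma_i}=n.\tag{15}$$
This is possible because players 1 and 2 contribute $(n^2-1)/n<n$, while the remaining sum decreases continuously from $\infty$ to $0$ as $G$ grows. By (15), $\Sigma=\sum_i1/\sigma_i\le2n$.

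Put $w=b(\Sigma+2\varepsilon\ell)/(2\ell\eta)$. Take $g_1=-(c_1,w)$ and $g_2=-(c_2,-w)$, with $c_1,c_2$ chosen so that the surpluses at $x$ are $\sigma_1,\sigma_2$. Subtracting these two conditions gives
$$a(c_2-c_1)=\sigma_2-\sigma_1+2wb.$$
Thus $c_2-c_1$ is positive and at most the left side of (14).

Let $v=\sum_i\nabla s_i^R(x)/\sigma_i$, where $\nabla s_i^R(x)=-g_i-(1+r_i)x$. By (15),
$$\langle v,x\rangle=\sum_i\frac{\sigma_i-\tau_i-1/2}{\sigma_i}=0.$$
The second coordinate of $v$ is $2\ell\eta w-b(\Sigma+2\varepsilon\ell)=0$. Since $a>0$, we get $v=0$, so $\Delta^\star=x$.

For the proxy, exchange $c_1$ and $c_2$. This moves $g_1$ and $g_2$ by $c_2-c_1\le\varepsilon$, so Assumption 1 holds. The proxy is the reflection of the oracle across the first axis, with players 1 and 2 relabelled. Hence $\hat\Delta=(a,-b)$. □

*Proof of the lower bound in Theorem 3.* Fix $0<c<\ell/(4\sqrt n)$, and take $b=c\varepsilon$ and $\eta=b\sqrt n$. As $\varepsilon\to0$, the left side of (14) is $(4c\sqrt n/\ell+o(1))\varepsilon$, so (14) eventually holds. Hence $\mathrm{Lip}_n\ge2c$. Letting $c\uparrow\ell/(4\sqrt n)$ completes the proof. □

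**A second choice of parameters.** For $\varepsilon\le1$, put $N=\min\{n,1/\varepsilon\}$, $\eta=\varepsilon N/8\le1/8$ and $b=\varepsilon\sqrt N/10\le1/10$. Since $n/\ell\le3/2$, the left side of (14) is at most
$$\frac2{\sqrt{0.99}}\Big(\frac4{21}+\frac15\Big)\varepsilon<\varepsilon.$$
The resulting pair has
$$\|\Delta^\star\|=1,\qquad\|\hat\Delta-\Delta^\star\|=\tfrac15\varepsilon\sqrt{\min\{n,1/\varepsilon\}}.\tag{16}$$
In this pair $w\ge b/\eta$, so $\hat s_2(\Delta^\star)=\sigma_1-2wb<1/\ell-4\varepsilon/25$. Cross-feasibility therefore fails once $\varepsilon\ge7/(n-1)$.

### C.3 Proof of Theorem 4

*Proof.* **Upper bounds.** Apply Theorem 2 with $D\le R$. For $n\ge3$ we have $2+\sqrt{8+n/2}\le3\sqrt n$ and $2+\sqrt{8+\log_2n}\le5\sqrt{\log_2n}$. For $\varepsilon\le R$ we have $\varepsilon+\sqrt{\varepsilon^2+2\varepsilon R}\le3\sqrt{\varepsilon R}$.

**Scaling.** For $c>0$, let $M^c$ be the model obtained by replacing $(g_i,r_i,\tau_i)$ with $(cg_i,cr_i,c^2\tau_i)$. Its surpluses at $c\Delta$ are $c^2$ times those of $M$ at $\Delta$. Thus $M\mapsto\Phi(M^c)/c$ is admissible whenever $\Phi$ is, and it equals $\Phi$ for the Nash rule. We may therefore fix $R$ in each lower bound. With $R=1$, the lower bound in part 1 is (16).

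**A cube of models.** For part 2, take $R=2$, so that $\varepsilon\le1/4$. Put
$$k=\min\{\lfloor\log_2(n-1)\rfloor,\lfloor2/\varepsilon\rfloor\}.$$
Then $k\ge\frac12\min\{\log_2n,2/\varepsilon\}$. Label the absent players by vectors $\omega\in\{\pm1\}^k$, using every label at least once. Give each absent player budget $1/100$ and radius $\varepsilon$. All curvatures equal $I$.

For $z\in[-1,1]^k$, define the model $M_z$ by the following gradients in $\mathbb R\times\mathbb R^k$, padded with zeros:
$$g_0=-(1,0),\qquad g_\omega(z)=-\Big(1-\frac{\langle\omega,z\rangle}k,\ \frac\omega{\sqrt k}\Big).\tag{17}$$
Every gradient has inner product $-1$ with $(1,z/\sqrt k)$, a vector of norm at most $\sqrt2$. Hence every convex combination of the gradients has norm at least $1/\sqrt2$.

**Constraints on an admissible rule.** Let $\Phi$ be admissible and put $u(z)=\Phi(M_z)$. Write $y(z)\in\mathbb R^k$ for the second block of $u(z)$. Individual rationality of the live player gives $\frac12\|u(z)\|^2\le\|u(z)\|$, so $\|u(z)\|\le2$.

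Consider the set of vectors dominated by some attainable surplus vector. It is convex, because the surpluses are concave. By weak efficiency, it misses the open orthant above the surplus vector of $u(z)$. Separating these two sets shows that $u(z)$ maximizes a convex combination of the surpluses.

Up to a constant, this combination is $-\langle\bar g,\Delta\rangle-\frac12\|\Delta\|^2-\bar r\|\Delta\|$, with $\|\bar g\|\ge1/\sqrt2$ and $\bar r\le\varepsilon$. Its maximizer has norm $\|\bar g\|-\bar r$. Therefore $\|u(z)\|+\varepsilon\ge1/\sqrt2$.

If $z$ is a vertex, a player labelled $z$ has gradient $-(0,z/\sqrt k)$. Individual rationality of this player gives
$$\frac{\langle z,y(z)\rangle}{\sqrt k}\ge\frac{(\|u(z)\|+\varepsilon)^2-\varepsilon^2}2-\frac1{100}\ge\frac14-\frac1{32}-\frac1{100}>\frac15.\tag{18}$$

**Finding an unstable edge.** Average (18) over a uniformly random vertex $z$. Some coordinate $j$ then has $\mathbb E[z_jy_j(z)]\ge1/(5\sqrt k)$. This expectation is half the average of $y_j(z^+)-y_j(z^-)$ over the edges in direction $j$, where $z^\pm_j=\pm1$. One such edge therefore satisfies
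$$\|u(z^+)-u(z^-)\|\ge\frac2{5\sqrt k}.$$

Along this edge, each absent gradient moves by $2/k$ and $g_0$ is fixed. Divide the edge into $\lceil2/(k\varepsilon)\rceil\le4/(k\varepsilon)$ equal pieces. The models at the ends of each piece form a pair allowed in $\Omega_\Phi(\varepsilon,2)$. By the triangle inequality, one piece has deviation at least
$$\frac2{5\sqrt k}\cdot\frac{k\varepsilon}4=\frac{\varepsilon\sqrt k}{10}\ge\frac\varepsilon{15}\sqrt{\min\{\log_2n,2/\varepsilon\}}.\qquad\square$$

### C.4 Proof of Corollary 2

*Proof.* If $0\in\operatorname{conv}\{g_i\}$, set $d(g)=0$. Otherwise the surpluses $-\langle g_i,\Delta\rangle-\frac12\|\Delta\|^2$ are all positive at the negative of the minimum-norm point of the hull. Let $d(g)$ be their $\beta$-bargain with equal weights, unit scales and $\beta=\log_2n$. Feasibility gives the descent inequalities. Stationarity reads $\sum_i\lambda_i(g_i+d(g))=0$ with $\lambda_i>0$, so $d(g)\in-\operatorname{conv}\{g_i\}$.

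Let $\varepsilon=\max_i\|g_i-g_i'\|$. If neither hull contains zero, Theorem 2 gives the Lipschitz bound. If both do, the bound is trivial. If only one does, say that of $g'$, then $\langle g_i',d(g)\rangle\ge0$ for some $i$. For this index,
$$\tfrac12\|d(g)\|^2\le-\langle g_i,d(g)\rangle\le\varepsilon\|d(g)\|,$$
so $\|d(g)-d(g')\|\le2\varepsilon$.

For the lower bound, use the gradients (17) with $k=\lfloor\log_2(n-1)\rfloor$. Any descent selection lies in the negative hull, so it has norm at least $1/\sqrt2$. Let $y(z)$ be its second block. At a vertex $z$, the descent inequality for label $z$ gives $\langle z,y(z)\rangle/\sqrt k\ge1/4$. The averaging argument above yields an edge along which $d$ moves by at least $1/(2\sqrt k)$, while each gradient moves by at most $2/k$. The ratio is at least $\sqrt k/4$. □
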